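# The price of the maximum separation in federated mixtures of linear regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Chandak and Kulkarni bound the error of the federated Expectation-Maximization (EM) algorithm for a mixture of $K$ linear regressions when the signal-to-noise ratio (SNR) is at least of order $\sqrt K$. Their bounds grow linearly with the maximum separation $\Delta_{\max}$, and they suggest that more separation can hurt. We determine what $\Delta_{\max}$ costs once the SNR assumption is dropped. Let $\kappa\ge 8$ bound the ratio $\Delta_{\max}/\Delta_{\min}$, and let each client hold $n$ data points. As $n\,\mathrm{SNR}^2\to0$, the number of clients that is necessary and sufficient to improve on a good initialization is
$$
(n\,\mathrm{SNR}^2)^{-\Theta(\Lambda)},\qquad \Lambda=\min\Big\{K,\ \frac{\kappa\log K}{\log \kappa}\Big\},
$$
with absolute constants in the exponent. The worst-case local convergence time of the population EM algorithm obeys the same law. Thus the maximum separation enters the exponent, for every estimator. Sharpness follows from a dimension-free geometric theorem: any $K$ points whose pairwise distances differ by a factor of at most $\kappa$ admit polynomial interpolation in degree $O(\Lambda)$.

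**MSC.** Primary 62H12; secondary 62H30, 41A05.

**Keywords.** Federated learning, EM algorithm, minimax lower bound, polynomial interpolation.

## 1. Introduction

In the federated mixture of linear regressions (FMLR), each of $m$ clients draws all $n$ of its observations from one of $K$ unknown linear models. The distances between the $K$ coefficient vectors measure how heterogeneous the clients are. A large minimum distance $\Delta_{\min}$ helps. The role of the maximum distance $\Delta_{\max}$ is less clear.

Tao, Chandak and Kulkarni [1] analyze EM in this model, assuming $\mathrm{SNR}\gtrsim\sqrt K$ and an initialization within $\alpha\Delta_{\min}$ of the truth, where $\alpha<1/4$. Their error bounds contain terms proportional to $\Delta_{\max}$. They read these terms, together with simulations, as evidence that pulling clusters apart can be harmful, and they leave the minimax dependence on the model parameters open. An upper bound cannot establish such harm. Indeed, for $n=1$ and high SNR, Kwon and Caramanis [2] showed that the analogous terms in earlier work were artifacts. We therefore ask: *if the SNR assumption is removed, what is the best possible dependence on $\Delta_{\max}$?*

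### 1.1 Our contributions

We answer this question in the weak-signal regime, up to absolute constants in the exponent.

We first construct mixtures on which the population EM algorithm needs $(n\,\mathrm{SNR}^2)^{-\Omega(\Lambda)}$ iterations to halve an arbitrarily small initial error (Theorem 4.2). On such mixtures every estimator needs $(n\,\mathrm{SNR}^2)^{-\Omega(\Lambda)}$ clients, even if it is given the initialization of [1] (Theorem 4.3). Both bounds are explicit and non-asymptotic.

We then show that no mixture is worse (Theorem 4.5). The main ingredient is the interpolation theorem (Theorem 4.4). The best earlier exponent we know for mixtures with $\Delta_{\max}\le\kappa\Delta_{\min}$ was obtained for Gaussian mixtures by Nguyen, Le, Rinaldo and Ho [14], and it is linear in $K$ for every $\kappa$. We reduce it to $O(\Lambda)$, which is logarithmic in $K$ for bounded $\kappa$ (Corollary 4.7).

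Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 gives two examples, and Section 6 lists what remains open. Proofs are in the appendices.

## 2. Related Work

**EM for mixtures of regressions:** Local convergence at high SNR was proved in [4] for two components, in [2] for $K$ components, and in [3, 1] for federated data. We use none of these bounds. We need only the ascent property of EM and the formula for its Jacobian, both from [5]. The connection between likelihood maximization and moments at low SNR is developed in [6].

**Separation and sample complexity:** At low SNR, sample complexity is governed by the number of moments that two candidate mixtures can share. This principle and the $\chi^2$ expansion behind it are well established [11, 12, 13]. Lower bounds in terms of $\Delta_{\min}$ appear in [8, 9] for Gaussian mixtures and in [10, Section 8.11] for mixtures of regressions. Our hard instances use the Borsuk–Ulam argument of Qiao et al. [9], which goes back to Hardt and Price [7].

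In the other direction, Nguyen et al. [14, Theorem 1] treat Gaussian mixtures in our geometric class, which they call the single-cluster regime. They lose a factor $\Delta_{\min}^{-(2K-1)}$ in the estimation error. Gassiat and Naulet [15] also obtain an exponent linear in $K$, for estimating the order of a mixture with no constraint on $\Delta_{\max}$. To our knowledge, the dependence of the exponent on $\Delta_{\max}/\Delta_{\min}$ had not been determined.

**Interpolation on separated sets:** Separation is known to permit low-degree interpolation, with constants that depend on the dimension [16, 17]. The usual method uses a localized kernel and diagonal dominance. Its dimension-free version gives degree $O(\kappa\log K)$, which we recall in Appendix A.4 and which is not sharp.

Our proof instead plays a growth inequality against a doubling inequality, in the spirit of [20]. The doubling inequality uses Macaulay's standard monomials [18]. The growth inequality uses a commutator computation familiar from orthogonal polynomial ensembles [19].

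## 3. Problem Setup and EM Algorithm

### 3.1 The FMLR model

Let $K\ge2$ and $\theta^*=(\theta_1^*,\dots,\theta_K^*)\in(\mathbb R^d)^K$. A client observes $(X,Y)$, where
$$
Y=X\theta_Z^*+\varepsilon .
$$
The label $Z$ is uniform on $[K]$, the matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. These three are independent, and so are the $m$ clients. Both $K$ and $\sigma$ are known. We write $P_\theta$ for the law of one client's data under the parameter $\theta$.

### 3.2 Notation

- $\|\cdot\|$ is the Euclidean norm, which is the Frobenius norm for matrices and tensors. We set $\|\theta\|_{\max}=\max_k\|\theta_k\|$.
- $\mathcal C(\Delta,\kappa)$ is the set of $\theta$ with $\Delta\le\|\theta_k-\theta_l\|\le\kappa\Delta$ for all $k\ne l$.
- $s=\Delta/\sigma$ is the SNR guaranteed on this class.
- $q_j=\kappa^2s^2(1+n/j)$ for $j\ge1$. Note that $\kappa^2ns^2/j\le q_j\le2\kappa^2ns^2$.
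- $\theta$ and $\theta'$ *share $\ell$ moments* if $\sum_k\theta_k^{\otimes j}=\sum_k(\theta'_k)^{\otimes j}$ for $1\le j\le\ell$.

Fix $\alpha\in(0,1/4)$. The minimax risk with a known initialization is
$$
\mathcal R_m=\sup_{\theta^{(0)}}\ \inf_{\widehat\theta}\ \sup_{\substack{\theta^*\in\mathcal C(\Delta,\kappa)\\ \|\theta^*-\theta^{(0)}\|_{\max}\le\alpha\Delta}}\mathbb E\|\widehat\theta-\theta^*\|_{\max}.
$$
The estimator may depend on $\theta^{(0)}$, which satisfies the initialization assumption of [1]. Let $m^*$ be the least $m$ with $\mathcal R_m\le\alpha\Delta/4$.

### 3.3 EM Algorithm

One step of the population EM algorithm maps $\theta$ to $\theta^+$, where
$$
w_k(\theta)=\frac{e^{-\|Y-X\theta_k\|^2/2\sigma^2}}{\sum_le^{-\|Y-X\theta_l\|^2/2\sigma^2}},\qquad A_k(\theta)=\mathbb E[w_k(\theta)X^TX],\qquad \theta_k^+=A_k(\theta)^{-1}\mathbb E[w_k(\theta)X^TY].
$$
Expectations are under $P_{\theta^*}$, and the iterates are denoted by $\theta^{(t)}$. The empirical algorithm replaces expectations by averages over clients.

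## 4. Main Results

The lower bounds need enough dimensions to place $K$ points.

**Assumption 4.1 (Geometry).** $\kappa\ge8$ and $d\ge r+1$, where $r=\lfloor\log K/\log(\kappa/4)\rfloor$.

The condition on $d$ is necessary up to a constant factor, since $\mathcal C(\Delta,\kappa)$ is empty unless $(2\kappa+1)^d\ge K$. Define
$$
\ell_-=\begin{cases}K-1,&r=0,\\ \max\{1,\lfloor\kappa r/32\rfloor\},&r\ge1,\end{cases}
\qquad
\ell_+=\min\Big\{K-1,\ 10\lceil\kappa\rceil\Big(\Big\lfloor\frac{\log K}{\log(1+\lceil\kappa\rceil)}\Big\rfloor+1\Big)\Big\}.
$$
For $\kappa\ge8$ and $\Lambda=\min\{K,\kappa\log K/\log\kappa\}$, we check in Appendix A.5 that
$$
\ell_-\ge\Lambda/128\qquad\text{and}\qquad 2\ell_++2\le46\Lambda. \tag{1}
$$

We begin with the population algorithm.

**Theorem 4.2 (Slow population EM).** *Suppose Assumption 4.1 holds, let $\ell=\ell_-$, and suppose $q_\ell\le1/34$. For every $h\in(0,\alpha\Delta]$ there are $\theta^*\in\mathcal C(\Delta,\kappa)$ and $\theta^{(0)}$ with $\|\theta^{(0)}-\theta^*\|_{\max}=h$ such that*
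$$
\|\theta^{(t)}-\theta^*\|_{\max}\ge\frac h2\qquad\text{for all }t\le\frac{(34q_\ell)^{-\ell}}{(100K)^2}.
$$

Since $h$ is arbitrary, shrinking the initialization radius does not help. The next bound applies to all estimators, including the empirical EM algorithm run for any number of iterations.

**Theorem 4.3 (Minimax lower bound).** *Under the assumptions of Theorem 4.2, for every $m\ge1$,*
$$
\mathcal R_m\ge\frac\Delta2\min\Big\{\alpha,\ \frac{(34q_\ell)^{-(\ell+1)/2}}{\sqrt m}\Big\}.
$$

The hard instances are packings of a ball in about $\log K/\log\kappa$ dimensions. A configuration in higher dimension, or one with structure at several scales, might conceivably be harder. The following theorem rules this out.

**Theorem 4.4 (Dimension-free interpolation).** *Let $\kappa\ge1$, and let $S\subset\mathbb R^d$ consist of $K$ points with pairwise distances in $[\Delta,\kappa\Delta]$. Then every function $S\to\mathbb R$ is the restriction of a polynomial of total degree at most $\ell_+$.*

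The order $\Lambda$ is optimal under Assumption 4.1. By Lemmas B.1 and B.4, some such $S$ admits interpolation in degree $\ell$ only if $2\ell+2>\ell_-$.

**Theorem 4.5 (Matching upper bounds).** *Let $\kappa\ge1$, and let $(L,\Gamma)$ be either of the following pairs.*

1. *$L=2\ell_++2$ and $\Gamma=C_1\Delta\,q_L^{-L/2}$, for a suitable $C_1$ depending only on $K,d,\kappa$. If $\kappa=1$, one may take $L=4$ instead.*
2. *$L=4\lceil\kappa\log_2(4K)\rceil+2$ and $\Gamma=2^d\Delta\,(C_2/q_L)^{L/2}$, for a suitable absolute constant $C_2$.*

*If $q_L\le1/16$, then $\mathcal R_m\le\Gamma/\sqrt m$ for all $m$. Moreover, every $\theta^*\in\mathcal C(\Delta,\kappa)$ has a neighborhood on which the population EM update satisfies*
$$
\|\theta^+-\theta^*\|\le\Big(1-\frac{\sigma^2}{n\Gamma^2}\Big)\|\theta-\theta^*\|.
$$

The first pair has an exponent of the optimal order. The second has a larger exponent but an explicit prefactor. Together with Theorem 4.2, the first pair shows that for fixed $K,d,\kappa$ and small $ns^2$, the worst-case number of iterations needed to halve a small error is $(ns^2)^{-\Theta(\Lambda)}$. The same law holds for the number of clients.

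**Corollary 4.6.** *Suppose Assumption 4.1 holds. There are $c,C>0$, depending only on $K,d,\kappa,\alpha$, such that whenever $ns^2\le c$,*
$$
c\,(ns^2)^{-\Lambda/128}\le m^*\le C\,(ns^2)^{-46\Lambda}.
$$

The exponent is of order $\log K$ when $\Delta_{\max}$ and $\Delta_{\min}$ are comparable. It is of order $K^\beta/\beta$ when their ratio is $K^\beta$, and it saturates at order $K$ when the ratio reaches $K$.

Theorem 4.4 does not depend on the regression model. For a mixing measure $G$, let $p_G=G*\mathcal N(0,I_d)$. Write $d_H$ and $W_1$ for the Hellinger and Wasserstein distances.

**Corollary 4.7 (Gaussian mixtures).** *Let $G=\sum_k\pi_k\delta_{\theta_k}$ and $G'=\sum_k\pi'_k\delta_{\theta'_k}$ be probability measures on the ball of radius $R_0$ about the origin. Suppose $\theta\in\mathcal C(\Delta,\kappa)$ and $\|\theta'-\theta\|_{\max}\le\Delta/4$. Then*
$$
d_H(p_G,p_{G'})\ge c\,\Delta^{2\ell_++1}\,W_1(G,G'),
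$$
*where $c>0$ depends only on $K,d,\kappa,R_0$.*

The exponent $2K-1$ in [14, Theorem 1(a)] corresponds to the trivial bound $\ell_+\le K-1$.

## 5. Examples

**Increasing every distance can raise the exponent from at most 4 to at least $K$.** Let $K\ge5$, $d\ge K-1$ and $ns^2\to0$. If the coefficient vectors form a regular simplex of side $\Delta$, then by Theorem 4.5, $O((ns^2)^{-4})$ clients suffice and EM halves a small error in $O((ns^2)^{-3})$ iterations.

Now take $\kappa=5K$, so that $r=0$. The hard instances lie on a line, and each pairwise distance is at least as large as in the simplex. They require $\Omega((ns^2)^{-K})$ clients and $\Omega((ns^2)^{-(K-1)})$ iterations.

**The effect is present at constant SNR.** Fix $\alpha$, and let $n=1$, $d=\lfloor\log_2K\rfloor+1$ and $1/K\le s\le1/160$. For $\kappa=8$, the second pair in Theorem 4.5 gives
$$
m^*\le K^{O(\log(1/s))}.
$$
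For $\kappa=1/(20s)$ we have $34q_{\ell_-}\le0.17<1/e$, so Theorem 4.3 gives
$$
m^*\ge e^{\Lambda/128}=K^{\Omega(1/(s\log(1/s)))}.
$$
The two problems differ only in the permitted $\Delta_{\max}$. At $s=1/K$, the first needs at most quasi-polynomially many clients and the second needs exponentially many.

## 6. Conclusions and future work

Local convergence of federated EM and estimation at rate $m^{-1/2}$ both persist at arbitrarily low SNR. A dependence on $\Delta_{\max}$ through a polynomial of fixed degree does not. In this regime larger separation can hurt, as suggested in [1], and its worst-case cost is an exponent of order $\Lambda$. Three questions remain.

- **Constants:** The constants in (1) are not optimized. The prefactor $C_1$ comes from compactness, and an explicit bound on it would extend the range in which the two sides match.
- **Basin of attraction:** We do not quantify the neighborhood in Theorem 4.5. The estimator that attains the risk bound fits moments, and we do not show that empirical EM attains it.
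- **Higher SNR:** Our lower bounds need $q_{\ell_-}\le1/34$. They do not show that the $\Delta_{\max}$ terms of [1] are necessary when $\mathrm{SNR}\gtrsim\sqrt K$.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 4.2

Apply Lemma B.1 with $a=h/2$, and set $\theta^*=c+u$ and $\theta^{(0)}=c-u$. Write $q=q_\ell$ and $\eta_t=\mathrm{KL}(P_{\theta^*}\|P_{\theta^{(t)}})$. By Lemma B.2,
$$
\eta_0\le\Big(\frac h{\kappa\Delta}\Big)^2(34q)^{\ell+1}. \tag{2}
$$
We may assume $(34q)^\ell\le(100K)^{-2}$, since otherwise the claim concerns only $t=0$. Hence $\eta_0\le(100K)^{-2}$.

An EM step increases the log-likelihood at least as much as it increases the expected complete log-likelihood [5]. The latter is a concave quadratic maximized at $\theta^{(t+1)}$. With $v^t=\theta^{(t+1)}-\theta^{(t)}$, this gives
$$
\eta_t-\eta_{t+1}\ge\frac1{2\sigma^2}\sum_k(v_k^t)^TA_k(\theta^{(t)})\,v_k^t. \tag{3}
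$$

**Bounding $A_k$.** Fix a unit vector $v$, and let
$$
\xi=w_k(\theta^{(t)})\,\mathbf 1\{\|Xv\|^2\ge n/4\}\in[0,1].
$$
Under $P_{\theta^{(t)}}$, the weight $w_k(\theta^{(t)})$ is the posterior probability that $Z=k$. So under that law the mean of $\xi$ is $K^{-1}\mathbb P(\chi_n^2\ge n/4)$, which is at least $3/(16K)$ by the Paley–Zygmund inequality.

By (3), $\eta_t\le\eta_0$. Pinsker's inequality then bounds the total variation distance between $P_{\theta^*}$ and $P_{\theta^{(t)}}$ by $1/(16K)$. The mean of $\xi$ under $P_{\theta^*}$ is therefore at least $1/(8K)$, and
$$
A_k(\theta^{(t)})\succeq\frac n{32K}I_d\qquad\text{for all }k,t.
$$

**Final bound.** Summing (3) and using (2),
$$
\sum_{t\ge0}\|v^t\|^2\le\frac{64K\sigma^2\eta_0}n\le64\cdot34\,Kh^2(34q)^\ell\Big(\frac1n+\frac1\ell\Big)\le4352\,Kh^2(34q)^\ell .
$$
By Cauchy–Schwarz, $\|\theta^{(t)}-\theta^{(0)}\|^2\le4352\,tKh^2(34q)^\ell$. In the stated range of $t$, this is at most $0.44h^2/K<h^2/4$. ∎

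### A.2 Proof of Theorem 4.3

Apply Lemma B.1 with
$$
a=\Delta\min\{\alpha,\ m^{-1/2}(34q_\ell)^{-(\ell+1)/2}\},
$$
and take $\theta^{(0)}=c$. Both $c+u$ and $c-u$ are admissible values of $\theta^*$, and they are at distance $2a$.

By Lemma B.2, the Kullback–Leibler divergence between their $m$-client laws is at most $4/\kappa^2\le1/16$. Their total variation distance is thus below $1/2$. For any estimator, the two risks sum to at least $2a(1-\mathrm{TV})\ge a$. Hence $\mathcal R_m\ge a/2$. ∎

### A.3 Proof of Theorem 4.4

Products of affine functions give interpolation in degree $K-1$. For the other bound, rescale and translate so that $\Delta=1$ and $\|x\|\le\kappa$ on $S$. Put
$$
b=\lceil\kappa\rceil,\qquad\rho=\frac{\log K}{\log(1+b)},\qquad\nu=\lfloor\rho\rfloor+1 .
$$
Suppose interpolation fails in degree $10b\nu$. Then some nonzero $\mu:S\to\mathbb R$ satisfies
$$
\sum_{x\in S}\mu(x)p(x)=0\qquad\text{whenever }\deg p\le10b\nu. \tag{4}
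$$
Discard the points where $\mu$ vanishes. Define
$$
V_t=\Big\{\big(|\mu(x)|^{1/2}p(x)\big)_{x\in S}:\ \deg p\le t\Big\}\subset\mathbb R^S,\qquad H(t)=\dim V_t\ge1 .
$$
We derive incompatible lower and upper bounds on $H(5b\nu)/H(3b\nu)$.

**Step 1: separation forces growth.** We claim that
$$
H(t+2b)\ge2H(t)\qquad\text{whenever }t+2b\le5b\nu. \tag{5}
$$
Let $\Pi_j$ be the orthogonal projection onto $V_j$, and let $E_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. Set
$$
\Phi=\frac1{2b}\sum_{j=t}^{t+2b-1}\Pi_j .
$$
This symmetric matrix acts as the identity on $V_t$, so $\|\Phi\|^2\ge H(t)$.

Let $\Xi=\operatorname{diag}(\operatorname{sign}\mu(x))$. Applying (4) to products of two polynomials of degree at most $5b\nu$ shows that $V_{5b\nu}\perp\Xi V_{5b\nu}$. Thus $\Phi\Xi\Phi=0$, and
$$
0=\operatorname{tr}(\Phi\Xi\Phi\Xi)=\sum_{x,y}\Xi_{xx}\Xi_{yy}\Phi_{xy}^2 .
$$
So exactly half of $\|\Phi\|^2$ lies on pairs $(x,y)$ at which $\mu$ has opposite signs. The points of such a pair are distinct, hence at distance at least $1$. Therefore
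$$
\sum_{x,y}\Phi_{xy}^2\|x-y\|^2\ge\frac{H(t)}2. \tag{6}
$$

Let $D_i=\operatorname{diag}(x_i)_{x\in S}$ be multiplication by the $i$-th coordinate. The left side of (6) equals $\sum_i\|D_i\Phi-\Phi D_i\|^2$. Since $D_iV_j\subset V_{j+1}$ for every $j$, we have $(I-\Pi_j)D_i\Pi_j=E_{j+1}D_iE_j$. Subtracting the transpose gives
$$
D_i\Pi_j-\Pi_jD_i=E_{j+1}D_iE_j-E_jD_iE_{j+1}.
$$
For fixed $i$, all these blocks are mutually orthogonal in the Frobenius inner product. Also $\sum_iD_i^2\preceq\kappa^2I$. Hence
$$
\sum_i\|D_i\Phi-\Phi D_i\|^2=\frac2{(2b)^2}\sum_{j=t}^{t+2b-1}\sum_i\|E_jD_iE_{j+1}\|^2\le\frac{\kappa^2}{2b^2}\sum_{j=t}^{t+2b-1}\operatorname{tr}E_{j+1}\le\frac{H(t+2b)-H(t)}2 .
$$
Together with (6), this proves (5). Applying (5) $\nu$ times,
$$
H(5b\nu)\ge2^\nu H(3b\nu). \tag{7}
$$

**Step 2: having few points limits growth.** Order the monomials by degree, and lexicographically within each degree. Let $\mathcal O\subset\mathbb N_0^d$ be the set of exponents $a$ such that $x^a$, restricted to $S$, is not a linear combination of earlier monomials. Then $|\mathcal O|\le K$. Writing $|a|=\sum_ia_i$, the number of $a\in\mathcal O$ with $|a|\le t$ is $H(t)$.

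The order is preserved under multiplication by a variable, so $\mathcal O$ is closed under decreasing coordinates. Consequently, every $a\in\mathcal O$ satisfies $\prod_i(1+a_i)\le K$. By concavity, $\min\{a_i,b\}\le b\log(1+a_i)/\log(1+b)$. It follows that
$$
\sum_i\min\{a_i,b\}\le b\rho\qquad(a\in\mathcal O). \tag{8}
$$
In particular, at most $\rho$ coordinates of any element of $\mathcal O$ are $\ge b$.

Define
$$
\psi(a)_i=\Big\lfloor\frac{a_i+\min\{a_i,b\}}2\Big\rfloor .
$$
This map does not increase any coordinate, so it sends $\mathcal O$ into itself. If $a\in\mathcal O$ and $|a|\le5b\nu$, then (8) gives $|\psi(a)|\le3b\nu$.

In each coordinate, a value below $b$ has one preimage and a value at least $b$ has two. Hence each element of $\mathcal O$ has at most $2^\rho$ preimages, and
$$
H(5b\nu)\le2^\rho H(3b\nu).
$$
Since $\rho<\nu$, this contradicts (7). ∎

### A.4 Proof of Theorem 4.5

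Replace $Y$ by $Y-X\theta_1^{(0)}$, which moves $\theta_1^{(0)}$ to the origin. Then $\|\theta_k^*\|\le2\kappa\Delta$. Use the rescaled points $x_k=\theta_k^*/(4\kappa\Delta)$. They lie in the ball of radius $1/2$ and have pairwise distances in $[1/(4\kappa),1/4]$.

For a polynomial $p$, let
$$
\|p\|_*=\sup\{|p(z)|:z\in\mathbb C^d,\ \|z\|\le1\}.
$$
An *$(\ell,B)$-Lagrange basis* is a family of real polynomials $p_1,\dots,p_K$ of degree at most $\ell$ with
$$
p_k(x_l)=\delta_{kl},\qquad\sum_kp_k\equiv1,\qquad\|p_k\|_*\le B.
$$
The middle condition can always be arranged by replacing $p_K$ with $1-\sum_{k<K}p_k$, at the cost of a factor $K$ in $B$.

**A basis for the first pair.** By Theorem 4.4, evaluation at $x_1,\dots,x_K$ maps the polynomials of degree at most $\ell_+$ onto $\mathbb R^K$. The $K$-th singular value of this map is positive and continuous on the compact set of rescaled configurations. So there is an $(\ell_+,B)$-Lagrange basis with $B=B(K,d,\kappa)$. If $\kappa=1$, the points are affinely independent and degree $1$ suffices.

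**A basis for the second pair.** Let $\nu=\lceil\kappa\log_2(4K)\rceil$, let $\mathsf T_\nu$ be the Chebyshev polynomial of degree $\nu$, and set
$$
\Psi_l(x)=\frac{\mathsf T_\nu\big(1+\kappa^{-2}-16\sum_i(x-x_l)_i^2\big)}{\mathsf T_\nu(1+\kappa^{-2})}.
$$
The denominator is at least $\frac12(1+1/\kappa)^\nu\ge2K$. So the matrix $(\Psi_l(x_k))$ has unit diagonal, and its other entries are at most $1/(2K)$ in absolute value. Its inverse has absolute row sums at most $2$.

Since $|\mathsf T_\nu(z)|\le(2|z|+1)^\nu$, we have $\|\Psi_l\|_*\le77^\nu$. We obtain a $(2\nu,\,2K\cdot77^\nu)$-Lagrange basis.

**The risk bound.** Given an $(\ell,B)$-Lagrange basis, put $L=2\ell+2$ and $N=2^{L+d}$. Define the moment map
$$
M(\theta)=\Big(\frac1K\sum_k\Big(\frac{\theta_k}{4\kappa\Delta}\Big)^{\otimes j}\Big)_{j=1}^L .
$$
Let $\widehat M$ be the average over clients of the statistic $T$ from Lemma B.3. Let $\widehat\theta$ minimize $\|M(\theta)-\widehat M\|$ subject to $\|\theta-\theta^{(0)}\|_{\max}\le\alpha\Delta$. Then
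$$
\|\widehat\theta-\theta^*\|_{\max}\le\Delta/2,\qquad\|M(\widehat\theta)-M(\theta^*)\|\le2\|\widehat M-M(\theta^*)\|.
$$
Lemmas B.3 and B.4 give
$$
\mathbb E\|\widehat\theta-\theta^*\|_{\max}\le\frac{\Gamma_0}{\sqrt m},\qquad\Gamma_0=400\,\kappa\Delta K^3B^4N\,(2/q_L)^{L/2}.
$$
For both pairs, $\Gamma_0\le\Gamma$ with suitable $C_1$ and $C_2$. For the second pair this uses $\kappa,K\le2^\nu$ and $L=4\nu+2$.

**Contraction of EM.** Take $\theta^{(0)}=\theta^*$ in the centering above, and let $F$ be the Fisher information of one client at $\theta^*$. Differentiating $\mathbb E_\theta T=M(\theta)$ in a direction $v$ and applying Cauchy–Schwarz gives
$$
\|\partial_vM(\theta^*)\|^2\le\mathbb E\|T\|^2\cdot v^TFv .
$$
Letting $\theta'\to\theta^*$ along $v$ in Lemma B.4, and using Lemma B.3, we get
$$
v^TFv\ge\frac{4\|v\|_{\max}^2}{\Gamma^2}\ge\frac{4\|v\|^2}{K\Gamma^2}.
$$
Also $F\preceq\frac n{K\sigma^2}I$, because the right side is the information when $Z$ is observed.

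Let $\mathcal L$ be the population log-likelihood. The EM update is the smooth map
$$
\theta_k^+=\theta_k+\sigma^2A_k(\theta)^{-1}\nabla_k\mathcal L(\theta).
$$
At $\theta^*$ we have $\nabla\mathcal L=0$, $\nabla^2\mathcal L=-F$ and $A_k=(n/K)I_d$. So $\theta^*$ is a fixed point, with Jacobian $I-(K\sigma^2/n)F$. This symmetric matrix has its spectrum in $[0,\,1-4\sigma^2/(n\Gamma^2)]$, which proves the claim. ∎

### A.5 Proof of (1) and Corollary 4.6

If $r=0$, then $\ell_-=K-1\ge\Lambda/2$. Otherwise, using $\max\{1,\lfloor x\rfloor\}\ge x/2$ twice,
$$
\ell_-\ge\frac{\kappa r}{64}\ge\frac{\kappa\log K}{128\log\kappa}\ge\frac\Lambda{128}.
$$

If $\kappa>K$, then $\Lambda=K$ and $2\ell_++2\le2\Lambda$. If $8\le\kappa\le K$, then $\Lambda=\kappa\log K/\log\kappa\ge8$, and
$$
\ell_+\le10\cdot\frac{9\kappa}8\cdot\frac{2\log K}{\log\kappa}=22.5\Lambda .
$$
This proves (1).

For small $ns^2$, Theorems 4.3 and 4.5 give
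$$
4\alpha^{-2}(34q_{\ell_-})^{-(\ell_-+1)}\le m^*\le\big\lceil(4\Gamma/(\alpha\Delta))^2\big\rceil .
$$
The corollary follows from (1) and the bounds on $q_j$ in Section 3.2. ∎

### A.6 Proof of Corollary 4.7

We use [14, Lemma 2]: for finitely supported probability measures $G,G'$ on the ball of radius $R_0$, and a polynomial $U$ of degree at most $L$,
$$
\Big|\int U\,d(G-G')\Big|\le C(R_0,d,L)\sup_{\|z\|\le R_0}|U(z)|\cdot d_H(p_G,p_{G'}).
$$
Below, $\lesssim$ hides constants depending on $K,d,\kappa,R_0$. Let $L=2\ell_++2$, and change variables to $x=(z-\theta_1)/(4\kappa\Delta)$. Write $x_k$ and $x_k+u_k$ for the images of $\theta_k$ and $\theta'_k$.

Put $\delta=\Delta^{-L}d_H(p_G,p_{G'})$. Since $\Delta\le2R_0$, any polynomial $p(x)$ of degree at most $L$ with $\|p\|_*\lesssim1$ satisfies $|\int p\,d(G-G')|\lesssim\delta$.

Take the Lagrange basis for the first pair in A.4. The polynomial $g$ in the proof of Lemma B.4 gives $\sum_k\pi'_k\|u_k\|^2\lesssim\delta$. The polynomial $f$ and the Taylor bound (11) in that proof then give $\pi'_k\|u_k\|\lesssim\delta$.

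Finally, the polynomial $p_k(x)^2\big(1-2\langle\nabla p_k(x_k),x-x_k\rangle\big)$ has value $\delta_{kl}$ and zero gradient at each $x_l$. With (11), it gives $|\pi'_k-\pi_k|\lesssim\delta$. Undoing the scaling, $W_1(G,G')\lesssim\Delta\delta$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1.** *Under Assumption 4.1 there is $c\in(\mathbb R^d)^K$ with the following property. For every $a\in(0,\Delta/4]$ there is $u$ with $\|u\|_{\max}=a$ such that $c+u$ and $c-u$ belong to $\mathcal C(\Delta,\kappa)$ and share $\ell_-$ moments.*

*Proof.* Take $\Delta=1$, and put $\gamma=\kappa/4\ge2$ and $\ell=\ell_-$. Consider a maximal $\frac32$-separated subset of the ball of diameter $\kappa-\frac12$ about the origin in $\mathbb R^j$. By volume comparison, it has at least $((\kappa-\frac12)/3)^j\ge\gamma^j$ points.

If $r=0$, choose $K'=K$ such points in $\mathbb R^1$. If $r\ge1$, choose $K'=\lceil\gamma^r\rceil\le K$ such points in $\mathbb R^r$ and extend them to $K$ such points in $\mathbb R^{r+1}$. This is possible because $\gamma^{r+1}>K$. Call the points $c_1,\dots,c_K$. Moving each by at most $1/4$ leaves all pairwise distances in $[1,\kappa]$.

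Let $r'=\max\{r,1\}$, and let $N_0$ be the number of nonconstant monomials of degree at most $\ell$ in $r'$ variables. We claim that $N_0<K'r'$. This is clear if $r=0$ or $\ell=1$. Otherwise $\ell\le\gamma r/8$. With $\zeta=1-3/(2\gamma)\ge1/4$, we have $-\log\zeta\le3/\gamma$, so
$$
N_0+1\le\sum_{\beta\in\mathbb N_0^r}\zeta^{|\beta|-\ell}=\zeta^{-\ell}(1-\zeta)^{-r}\le\Big(e^{3/8}\cdot\frac{2\gamma}3\Big)^r\le\gamma^r\le K' .
$$

Consider the map
$$
u\longmapsto\Big(\sum_{k\le K'}\big[(c_k+u_k)^\beta-(c_k-u_k)^\beta\big]\Big)_{1\le|\beta|\le\ell}\in\mathbb R^{N_0}.
$$
It is odd and continuous on $\{u\in(\mathbb R^{r'})^{K'}:\|u\|_{\max}=a\}$, a sphere of dimension $K'r'-1\ge N_0$. By the Borsuk–Ulam theorem it has a zero. Set $u_k=0$ for $k>K'$. ∎

**Lemma B.2.** *Suppose $\theta,\theta'\in\mathcal C(\Delta,\kappa)$ share $\ell\ge1$ moments, $\|\theta-\theta'\|_{\max}\le h$, and $q_\ell\le1/34$. Then*
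$$
\mathrm{KL}(P_\theta\|P_{\theta'})\le\chi^2(P_\theta\|P_{\theta'})\le\Big(\frac h{\kappa\Delta}\Big)^2(34q_\ell)^{\ell+1}.
$$

*Proof.* The first inequality is standard. Rescale so that $\sigma=1$, and translate the common mean of the two configurations to $0$. Both operations are invertible transformations of the data. All $2K$ vectors now have norm at most $R=\kappa s$.

Put $z_k=X\theta_k$ and $z'_k=X\theta'_k$. Given $X$, the density of $Y$ relative to $\mathcal N(0,I_n)$ is
$$
f_\theta(y)=\frac1K\sum_ke^{\langle y,z_k\rangle-\|z_k\|^2/2}.
$$
Since $\sum_kz'_k=0$, Jensen's inequality gives $f_{\theta'}\ge e^{-W/2}$, where $W=K^{-1}\sum_k\|z'_k\|^2$.

The exponentials indexed by $z$ and $z'$ have inner product $e^{\langle z,z'\rangle}$ in $L^2(\mathcal N(0,I_n))$. Expanding in a power series,
$$
\int(f_\theta-f_{\theta'})^2\,d\mathcal N(0,I_n)=\sum_{j>\ell}\frac{S_j^2}{j!},\qquad S_j=\Big\|\frac1K\sum_k\big(z_k^{\otimes j}-(z'_k)^{\otimes j}\big)\Big\|.
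$$
The terms with $j\le\ell$ vanish because those moments are shared. By Cauchy–Schwarz in $X$,
$$
\chi^2(P_\theta\|P_{\theta'})\le(\mathbb Ee^W)^{1/2}\sum_{j>\ell}\frac{(\mathbb ES_j^4)^{1/2}}{j!}. \tag{9}
$$

By convexity and $R^2\le1/4$,
$$
(\mathbb Ee^W)^{1/2}\le(1-2R^2)^{-n/4}\le e^{nR^2}\le e^{\ell q_\ell}\le2^\ell .
$$

Next, write $z_k^{\otimes j}-(z'_k)^{\otimes j}$ as a telescoping sum of $j$ products, each containing one factor $z_k-z'_k$. For a unit vector $v$,
$$
\mathbb E\|Xv\|^{4j}=\prod_{i=0}^{2j-1}(n+2i)\le(n+2j)^{2j}.
$$
The Minkowski and Hölder inequalities therefore give $(\mathbb ES_j^4)^{1/2}\le j^2h^2R^{2j-2}(n+2j)^j$.

Using $j^2\le3^j$ and $j!\ge(j/e)^j$, the $j$-th term of the sum in (9) is at most $(h/R)^2(6eq_\ell)^j\le(h/R)^2(17q_\ell)^j$. The sum is thus at most $2(h/R)^2(17q_\ell)^{\ell+1}$. Multiplying by $2^\ell$ proves the lemma. ∎

The last two lemmas use the notation of Appendix A.4. In particular, $\|\theta_k^*\|\le2\kappa\Delta$ and $N=2^{L+d}$.

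**Lemma B.3.** *There is a statistic $T$ of one client's data with $\mathbb E_\theta T=M(\theta)$ for all $\theta$. If $q_L\le1/16$, it satisfies $\mathbb E_{\theta^*}\|T\|^2\le N(2/q_L)^L$.*

*Proof.* Take $\sigma=1$ and $R=\kappa s$. Let $\mathrm{He}_b$ be the probabilists' Hermite polynomial. Let $\mathbf H_b=(-1)^b\nabla^b\varphi/\varphi$ be the Hermite tensor, where $\varphi$ is the standard Gaussian density on $\mathbb R^d$. For the $i$-th observation $(X_i,Y_i)$, put
$$
W_{i,b}=\mathrm{He}_b(Y_i)\,\mathbf H_b(X_i)/b! .
$$
Given $Z=k$, we have $\mathbb E[\mathrm{He}_b(Y_i)\mid X_i]=\langle X_i,\theta_k\rangle^b$. Integration by parts then shows that $W_{i,b}$ has mean $\theta_k^{\otimes b}$. The observations are independent given $Z$, so
$$
T_j=\frac{(4R)^{-j}}{N_j}\sum_{\beta\in\mathbb N_0^n,\ |\beta|=j}\ \bigotimes_{i=1}^nW_{i,\beta_i},\qquad N_j=\binom{n+j-1}j,
$$
is unbiased for the $j$-th block of $M(\theta)$.

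Let $\mathbb E_0$ denote expectation when $Y\sim\mathcal N(0,I_n)$ is independent of $X$. For any tensor $U$ of order $b$,
$$
\mathbb E_0\langle W_{i,b},U\rangle^2=\|\mathrm{Sym}\,U\|^2\le\|U\|^2 .
$$
This bound passes to tensor products of independent factors. Summands with different $\beta$ are orthogonal, as one sees by conditioning on $X$. Hence, for unit $U$ of order $j$,
$$
\mathbb E_0\langle T_j,U\rangle^2\le(4R)^{-2j}/N_j .
$$

The variable $\langle T_j,U\rangle$ is a polynomial of degree at most $2j$ in standard Gaussians. By hypercontractivity [21, Chapter 5], its $L^4$ norm is at most $3^j$ times its $L^2$ norm.

The likelihood ratio of component $k$ with respect to this reference law has $L^2$ norm
$$
(1-2\|\theta_k^*\|^2)^{-n/4}\le e^{4nR^2}\le e^{L/4},
$$
because $\|\theta_k^*\|^2\le4R^2\le1/4$ and $nR^2\le Lq_L$. Moreover, $N_j\ge((n+j-1)/j)^j\ge((1+n/L)/2)^j$ for $1\le j\le L$. Cauchy–Schwarz now gives
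$$
\mathbb E_{\theta^*}\langle T_j,U\rangle^2\le e^{L/4}\Big(\frac9{8q_L}\Big)^j\le\Big(\frac2{q_L}\Big)^L .
$$
Let $T=(\mathrm{Sym}\,T_j)_{j=1}^L$. Sum the last bound over orthonormal bases of the symmetric tensors of orders $1,\dots,L$. These have at most $\binom{L+d}d\le N$ elements in total. ∎

**Lemma B.4.** *Suppose the rescaled points of $\theta^*\in\mathcal C(\Delta,\kappa)$ have an $(\ell,B)$-Lagrange basis, and let $L=2\ell+2$. If $\|\theta'-\theta^*\|_{\max}\le\Delta/2$, then*
$$
\|\theta'-\theta^*\|_{\max}\le200\,\kappa\Delta K^3B^4\sqrt N\,\|M(\theta')-M(\theta^*)\| .
$$

*Proof.* Write $x_k+u_k$ for the rescaled $\theta'_k$, so that $\|u_k\|\le1/8$. Put $\delta=\sqrt N\,\|M(\theta')-M(\theta^*)\|$.

Let $p(z)=\sum_{j\le L}\langle U_j,z^{\otimes j}\rangle$ with real symmetric tensors $U_j$. Under the uniform probability measure on the unit sphere of $\mathbb C^d$, distinct monomials are orthogonal and
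$$
\int|z^a|^2=\frac{(d-1)!\,a!}{(d-1+|a|)!}
$$
[22, Propositions 1.4.8–1.4.9]. It follows that $\int|p|^2=\sum_j\|U_j\|^2/\binom{j+d-1}j$. Hence $\sum_j\|U_j\|^2\le N\|p\|_*^2$, and
$$
\Big|\sum_l\big(p(x_l+u_l)-p(x_l)\big)\Big|\le K\|p\|_*\,\delta. \tag{10}
$$
Since $\|x_l\|\le1/2$, Cauchy's estimates on a disc of radius $1/2$ give
$$
\big|p(x_l+u_l)-p(x_l)-\langle\nabla p(x_l),u_l\rangle\big|\le\|p\|_*\sum_{i\ge2}(2\|u_l\|)^i\le8\|p\|_*\|u_l\|^2. \tag{11}
$$

First take the polynomial $g(x)=\sum_kp_k(x)^2\sum_i(x-x_k)_i^2$. It has degree at most $L$, vanishes at every $x_l$, and satisfies $\|g\|_*\le3KB^2$. On $\mathbb R^d$ we have $\sum_kp_k^2\ge1/K$, because $\sum_kp_k\equiv1$. Also $x_l$ is a nearest node to $x_l+u_l$. Thus $g(x_l+u_l)\ge\|u_l\|^2/K$, and (10) gives
$$
\sum_l\|u_l\|^2\le3K^3B^2\delta .
$$

Next fix $k$ and a unit vector $v$, and take $f(x)=p_k(x)^2\langle v,x-x_k\rangle$. Then $\nabla f(x_l)=\delta_{kl}v$ and $\|f\|_*\le2B^2$. By (10) and (11),
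$$
|\langle v,u_k\rangle|\le2KB^2\delta+16B^2\cdot3K^3B^2\delta\le50K^3B^4\delta .
$$
Taking the supremum over $v$ and multiplying by $4\kappa\Delta$ proves the lemma. ∎
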